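# Exact Conditions for Robust Linear Regulation of Hybrid Systems with Periodic or Slightly Irregular Jumps, with Application to Bipedal Walking

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator for a walking robot must cope with an inexact model and with impacts that do not arrive on time. We determine when a finite-dimensional linear error-feedback regulator achieves exact regulation of a hybrid linear plant under all small perturbations of its flow and jump matrices. The exosystem is known, and its monodromy matrix is diagonalizable with no decaying mode. No structural assumption is made on the plant. First, for periodic jumps, we give necessary and sufficient rank conditions. They hold for almost every plant with a spare flow input and at least twice as many states as outputs, so these plants need no adaptation. Second, we show that arbitrarily small timing jitter changes the answer. Bounded exosystems must then generate sinusoids with phase jumps, and for regulators with constant matrices the hybrid regulator equations of Chang, Stewart, Ioannou and Gu become necessary. They are also sufficient, together with stabilizability, flow observability and absence of aliasing. Third, we give the exact conditions under jitter for gains that depend on the time since the last jump. Reduced-order walking models show that the three answers differ.

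## I. Introduction

For linear time-invariant plants, the existence of a robust regulator was settled by Francis and Wonham [2] and Davison [3]. One exists exactly when the plant is stabilizable, detectable and nonresonant with the exosystem. To our knowledge, no corresponding theorem is available for plants whose state jumps.

Legged locomotion makes this question concrete. Chang, Stewart, Ioannou and Gu [1] treat ground motion as a sum of sinusoids with phase jumps acting on a hybrid linear plant. Their adaptive design rests on *hybrid regulator equations* with constant unknown matrices, which they present as a tractable special case of the time-varying equations of [5]. Their analysis assumes an exact model and a fixed stance period, and leaves the effects of relaxing either assumption open.

For periodic jumps, Marconi and Teel [4] developed hybrid internal models. Carnevale, Galeani, Menini and Sassano [5] characterized nominal solvability. They found that the regulator must in general reproduce modes of the flow zero dynamics, which move when the plant is perturbed. Robust linear designs have therefore relied on structured uncertainty [4], [6]. For unstructured uncertainty, de Carolis, Galeani and Sassano [7] concluded that adaptation is required in general, and they estimate the zero dynamics from data. These works do not determine which plants admit a fixed linear regulator.

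For unpredictable jumps, nominal solvability is characterized geometrically in [8]–[10], and sufficient conditions for error feedback appear in [11]. We know of no characterization that allows plant uncertainty.

The contributions of this paper are as follows. Throughout, the exosystem is known and satisfies Assumption 1, the plant perturbations are small and unstructured, and the regulators are linear and finite-dimensional.

1. We give necessary and sufficient conditions for robust regulation with periodic jumps (Theorem 1). They show exactly when a fixed regulator can replace the estimation step of [7].
2. We give necessary and sufficient conditions for constant-matrix regulators when the period also varies slightly (Theorem 2). The disturbance class and the equations chosen in [1] turn out to be forced by robustness.
3. We give necessary and sufficient conditions for regulators with a clock (Theorem 3). A clock can help only if the flow has no zeros and relative degree one.

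Several ingredients come from earlier work. The obstruction caused by uncertain zeros was identified in [5]. That a linear internal model generates only a finite-dimensional family of inputs is a familiar idea, used for time-varying plants in [12]. Internal models made of a generalized hold and a discrete generator appear in [6] and [13].

Sections II and III fix the notation and the problem. Section IV states the conditions, and Section V constructs the regulators. Section VI treats walking models, Section VII discusses the scope, and Section VIII concludes. The proofs are in the appendix.

## II. Preliminaries and Notation

System matrices are real, and subspaces are complexified. We write $\sigma(A)$ for the spectrum, $e_i$ for the coordinate vectors, and $\partial=d/d\tau$. An *exponential polynomial* is a finite linear combination of functions $\tau^je^{s\tau}$, and the numbers $s$ that occur are its *exponents*.

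For a flow $\dot x=A_cx+B_cu_c$ with output $Cx$, set

$$
Z(s)=\begin{bmatrix}sI-A_c&-B_c\\ C&0\end{bmatrix},\qquad
\mathcal K_s=\{x\in\ker C:(sI-A_c)x\in\operatorname{im}B_c\}. \tag{1}
$$

A point $s$ is *regular* if $Z(s)$ has full row rank. If a regular point exists, only finitely many points are not regular, and these are the *zeros*.

Let $\mathcal V$ be the largest subspace of $\ker C$ that is invariant under some $A_F=A_c+B_cF$. Choose $B_0$ with $\operatorname{im}B_0=\mathcal V\cap\operatorname{im}B_c$. The reachable subspace $\mathcal R$ of $(A_F,B_0)$ is the largest controllability subspace in $\ker C$. We use two standard facts [14].

- **(G1)** $\mathcal R$ does not depend on $F$. Neither $\mathcal V$ nor $\mathcal R$ changes when $A_c$ is replaced by $A_c+\varepsilon I$.
- **(G2)** A solution with $Cx\equiv0$ stays in $\mathcal V$, and its class in $\mathcal V/\mathcal R$ follows the linear flow induced by $A_F$. If a regular point exists, the eigenvalues of this induced map are the zeros.

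The next lemma is a two-endpoint form of the description of $\mathcal R$ by Moore and Laub [15].

**Lemma 1 (Output-nulling motions).** *Suppose a regular point exists, and let $h>0$.*

*(a) $\mathcal K_s\subset\mathcal R$ for every regular $s$.*

*(b) There is a finite set $\mathcal S_h$ of real regular points such that the endpoint pairs $(x(0),x(h))$ of the functions $x(\tau)=\sum_{s\in\mathcal S_h}e^{s\tau}x_s$, $x_s\in\mathcal K_s$, fill $\mathcal R\times\mathcal R$.*

*(c) If $[\alpha\ \ \gamma]Z(z)=0$, then $\alpha\mathcal R=0$.*

*Proof: see Appendix A.*

We also use the identity

$$
CA_c^{j+1}x=\partial(CA_c^jx)-CA_c^j(\dot x-A_cx). \tag{2}
$$

Induction on $j$ gives the following fact.

- **(O)** Let $(A_c,C)$ be observable, and let $\mathcal E$ be a linear space of functions closed under $\partial$. If a solution has $Cx\equiv0$ and the entries of $u_c$ lie in $\mathcal E$, then so do the entries of $x$.

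## III. Problem Formulation

Let $0=t_0<t_1<\cdots$ be a *schedule*, with jumps at $t_1,t_2,\dots$, and let $\tau=t-t_k$ be the clock. For $0\le\delta<T$, a *$\delta$-schedule* satisfies $|t_{k+1}-t_k-T|\le\delta$ for all $k$. The *periodic* schedule has $\delta=0$. The plant and exosystem are

$$
\begin{aligned}
\dot x&=A_cx+B_cu_c+P_cw,&\dot w&=S_cw,\\
x^+&=A_dx+B_du_d+P_dw,&w^+&=S_dw,\\
y&=Cx+Qw.
\end{aligned} \tag{3}
$$

The dimensions of $x,u_c,u_d,y,w$ are $n_x,n_c,n_d,n_y,n_w$. We require $n_x,n_y,n_w\ge1$ and allow $n_d=0$. The nominal plant is $\Sigma=(A_c,A_d,B_c,B_d,C)$, a perturbed plant is $\Sigma'$, and $D=(P_c,P_d,Q)$.

The only standing assumption is the one placed on the exosystem in [7].

**Assumption 1.** $M=S_de^{S_cT}$ is diagonalizable, and $|\rho|\ge1$ for all $\rho\in\sigma(M)$.

A *clocked regulator* has a finite-dimensional state $\xi$ and the form

$$
\begin{bmatrix}\dot\xi\\u_c\end{bmatrix}=K_c(\tau)\begin{bmatrix}\xi\\y\end{bmatrix},\qquad
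\begin{bmatrix}\xi^+\\u_d\end{bmatrix}=K_d(\tau)\begin{bmatrix}\xi\\y\end{bmatrix}. \tag{4}
$$

Here $K_c$ is piecewise continuous and $K_d$ is continuous on $[0,2T]$. The jump equation uses pre-jump values. The regulator is *constant* if $K_c$ and $K_d$ are constant. In either case it detects each jump but has no advance notice of it.

The regulator is **robust** if, for every $\Sigma'$ in some open neighborhood $\mathcal N$ of $\Sigma$, the following hold on the periodic schedule.

- **(R1)** The closed loop with $w=0$ is exponentially stable.
- **(R2)** $y(t)\to0$ for every $D$ and every initial state.

It is **jitter-robust** if there is also a $\delta>0$ such that, for each $\Sigma'\in\mathcal N$, (R1) and (R2) hold uniformly over the $\delta$-schedules.

## IV. Solvability of Robust Regulation for Hybrid Linear Systems

Three conditions are common to all the results.

- **(C1) Stabilizability.** There is no row $\ell\ne0$ and number $|\rho|\ge1$ with $\ell A_de^{A_cT}=\rho\ell$, $\ell B_d=0$ and $\ell A_de^{A_c\tau}B_c\equiv0$.
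- **(C2) Flow observability.** $(A_c,C)$ is observable.
- **(C3) Flow nonresonance.** Every eigenvalue of $S_c$ is regular.

### A. Periodic jumps

**Theorem 1 (Periodic jumps).** *Under Assumption 1, a robust clocked regulator exists if and only if (C1)–(C3) hold and*

$$
\mathcal R+A_d\mathcal R+\operatorname{im}B_d=\mathbb C^{n_x}. \tag{5}
$$

*In that case a robust constant regulator exists, with exponential convergence of $y$.*

*Proof: see Appendix B for necessity and Section V for sufficiency.*

Three points deserve comment. (1) Condition (5) involves neither the exosystem nor the period. (2) Detectability is not enough, since even a stable mode that is unobservable during flows rules out robustness. (3) The two parts of the zero dynamics play different roles. The modes on $\mathcal V/\mathcal R$ move with the plant and cannot be used. Motion within $\mathcal R$ can be generated with exponents fixed in advance, so it need not be identified.

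In the numerical example of [7], $n_x=3$, $n_d=0$ and $\dim\mathcal R=1$. No fixed linear regulator is therefore robust at that plant. By Corollary 1 below, one exists at almost every other plant of the same dimensions.

### B. Jittered jumps

Jitter adds a condition on the exosystem.

- **(C4) Joint modes without aliasing.** $S_c$ acts as a scalar on each eigenspace of $M$.

On the eigenspace of $\rho$ we then have $S_c=\lambda I$ and $S_d=\mu I$, with $\rho=\mu e^{\lambda T}$. Let $\Lambda$ be the set of these pairs $(\lambda,\mu)$. If the exosystem is bounded on all $\delta$-schedules for some $\delta>0$, then $\lambda=i\omega$ and $\mu=e^{i\varphi}$ with $\omega,\varphi$ real. For such exosystems, (C4) says that $w$ is a sum of sinusoids with phase jumps whose multipliers $e^{i(\omega T+\varphi)}$ are distinct.

The hybrid regulator equations of [1] are

$$
\Pi S_c=A_c\Pi+B_c\Psi_c+P_c,\quad
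\Pi S_d=A_d\Pi+B_d\Psi_d+P_d,\quad
C\Pi+Q=0. \tag{6}
$$

Under (C4) they decouple along the eigenvectors of $M$. They are therefore solvable for every $D$ if and only if (C3) holds and

$$
(A_d-\mu I)\mathcal K_\lambda+\operatorname{im}B_d=\mathbb C^{n_x}\quad\text{for all }(\lambda,\mu)\in\Lambda. \tag{7}
$$

**Theorem 2 (Jitter, constant regulators).** *Under Assumption 1, a jitter-robust constant regulator exists if and only if (C1), (C2) and (C4) hold and (6) is solvable for every $D$.*

**Theorem 3 (Jitter, clocked regulators).** *Let Assumption 1 hold.*

*(a) If $\mathcal R\ne\ker C$, a jitter-robust clocked regulator exists if and only if (C1)–(C4) and (7) hold. A constant one then exists.*

*(b) If $\mathcal R=\ker C$, a jitter-robust clocked regulator exists if and only if (C1)–(C4) hold and*

$$
\mathcal R+A_d\mathcal K_\lambda+\operatorname{im}B_d=\mathbb C^{n_x}\quad\text{for all }(\lambda,\mu)\in\Lambda. \tag{8}
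$$

*Proofs: see Appendix C for necessity and Section V for sufficiency.*

These theorems can be read as follows. (1) The conditions are necessary however small the jitter is. (2) By Lemma 1(a), (7) implies (8), and (8) implies (5). (3) Under (C3), $\mathcal R=\ker C$ means that the flow has no zeros and $CB_c$ has full row rank. A clock can help only in this case.

The reason for the stronger conditions is that periodic operation tests the jump map in only one direction of the joint state $(x,w)$. Jump maps that agree in this direction give the same steady state. The state must therefore keep that direction whenever a jump could occur.

**Corollary 1 (Generic plants).** *Let $n_y\le n_c\le n_x$. Fix an exosystem satisfying Assumption 1 and, for the last two rows, (C4). For Lebesgue-almost every $\Sigma$, a regulator of the given type exists exactly when the corresponding inequality holds.*

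| Regulator | $n_c=n_y$ | $n_c>n_y$ |
|---|---|---|
| Robust, periodic jumps | $n_d\ge n_x$ | $n_x+n_d\ge2n_y$ |
| Jitter-robust, clocked | $n_d\ge n_x$ | $n_c+n_d\ge2n_y$ |
| Jitter-robust, constant | $n_d\ge n_x$ | $n_c+n_d\ge n_x+n_y$ |

The conditions depend on $B_c$ only through its image, so the case $n_c>n_x$ has the same answer as $n_c=n_x$.

**Corollary 2 (Size of the internal model).** *Under Assumption 1, the monodromy matrix of any robust regulator, with $y=0$, has every $\rho\in\sigma(M)$ as an eigenvalue of geometric multiplicity at least $n_x+n_y$. Under the conditions of Theorem 2, an internal model with exactly $n_x+n_y$ copies of each mode suffices.*

*Proofs: see Appendix F.*

The classical count is $n_y$ [2]. Additional copies already appear in the hybrid designs of [6].

## V. Output Feedback Regulator Design

### A. Stabilizer

An *internal model* is a system

$$
\dot\eta=F_c\eta,\quad\eta^+=F_d\eta,\quad u_c=H_c(\tau)\eta,\quad u_d=H_d\eta, \tag{9}
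$$

with $H_c$ piecewise continuous. We ask two properties of its cascade with the plant.

- **(I1)** For every $\Sigma'$ near $\Sigma$, every $D$ and every $w(0)$, some initial state $(x(0),\eta(0))$ gives $y\equiv0$ on the periodic schedule.
- **(I2)** For $\Sigma$, with $w=0$ and the periodic schedule, no nonzero solution with $y\equiv0$ is multiplied over each period by a fixed number of modulus at least one.

**Lemma 2 (Completion of an internal model).** *If (C1), (I1) and (I2) hold, there is a robust regulator with exponential convergence of $y$. It is constant if $H_c$ is constant. It is jitter-robust if, for a fixed $\delta_0>0$, the initial states in (I1) give $y\equiv0$ on all $\delta_0$-schedules.*

*Proof: see Appendix D.* Related stabilizers are given in [16].

### B. Internal models

For each $\rho\in\sigma(M)$ we specify a linear map

$$L_{\Sigma'}:\mathcal X\times\mathcal U\to\mathcal Y$$

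between finite-dimensional spaces. The formulas below are written for $\Sigma$, with a semicolon separating the $\mathcal X$ and $\mathcal U$ variables. For $\Sigma'$, only the plant matrices in them change.

Lemma 3 shows that $L_\Sigma$ is onto and is injective on $\mathcal X\times\{0\}$. We can therefore choose a subspace $\Theta_\rho\subset\mathcal U$ such that

$$
L_{\Sigma'}:\mathcal X\times\Theta_\rho\to\mathcal Y\quad\text{is bijective} \tag{10}
$$

at $\Sigma$, and by continuity at every nearby $\Sigma'$. We take $\Theta_{\bar\rho}=\overline{\Theta_\rho}$, so that the internal models are real.

**Design 1 (Theorem 1).** Let $\mathcal E$ be spanned by the entries of $e^{S_c\tau}$ and by $e^{s\tau}$, $s\in\mathcal S_T$. On $\mathcal E^{n_x}\times(\mathcal E^{n_c}\times\mathbb C^{n_d})$ define

$$
L_\Sigma(x;u_c,u_d)=\big(Z(\partial)(x,u_c),\ \rho x(0)-A_dx(T)-B_du_d\big).
$$

The states of the internal model are $\theta_\rho=(\theta_{\rho,c},\theta_{\rho,d})\in\Theta_\rho$ and a hold state $f\in\mathcal E^{n_c}$:

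$$
\begin{aligned}
\dot\theta_\rho&=0,&\dot f&=\partial f,&u_c&=f(0),\\
\theta_\rho^+&=\rho\theta_\rho,&f^+&=\textstyle\sum_\rho\rho\,\theta_{\rho,c},&u_d&=\textstyle\sum_\rho\theta_{\rho,d}.
\end{aligned}
$$

Here $\partial$ and evaluation at $0$ are constant linear maps on $\mathcal E$. The hold plays back the function loaded at the last jump.

**Design 2 (Theorems 2 and 3(a)).** For the pair $(\lambda,\mu)$ belonging to $\rho$, define on constant vectors

$$
L_\Sigma(\pi;\psi_c,\psi_d)=\big(Z(\lambda)(\pi,\psi_c),\ (\mu I-A_d)\pi-B_d\psi_d\big).
$$

Use one block $\eta=(\psi_c,\psi_d)\in\Theta_\rho$ for each $\rho$, with $\dot\eta=\lambda\eta$ and $\eta^+=\mu\eta$. The input $(u_c,u_d)$ is the sum of the blocks.

**Design 3 (Theorem 3(b)).** Let $h=T/2$, and let $\mathcal E$ be spanned by $e^{s\tau}$, $s\in\mathcal S_h\cup\{\lambda\}$. Let $J_0$ be the orthogonal projection onto the nominal $\ker C$, regarded as a map into $\ker C$. For $x\in\mathcal E^{n_x}$, $u\in\mathcal E^{n_c}$ and constant vectors $\pi,\psi_c,\psi_d$, define

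$$
\begin{aligned}
L_\Sigma(x,\pi;u,\psi_c,\psi_d)=\big(&Z(\partial)(x,u),\ Z(\lambda)(\pi,\psi_c),\\
&J_0(x(h)-e^{\lambda h}\pi),\ \mu x(0)-A_d\pi-B_d\psi_d\big).
\end{aligned}
$$

Use blocks $\eta=(u,\psi_c,\psi_d)\in\Theta_\rho$ with $\dot\eta=\lambda\eta$ and $\eta^+=\mu\eta$. Each block contributes $\psi_d$ to $u_d$. Its contribution to $u_c$ is $e^{-\lambda\tau}u(\tau)$ for $\tau<h$ and $\psi_c$ for $\tau\ge h$. The first half of each step thus removes the effect of the jump without disturbing the output.

**Lemma 3 (Properties of the designs).** *Under the conditions of the corresponding theorem, each $L_\Sigma$ is onto and is injective on $\mathcal X\times\{0\}$. Each design satisfies (I1) and (I2). In Designs 2 and 3, the initial states in (I1) give $y\equiv0$ on all $T/4$-schedules.*

*Proof: see Appendix E.*

Lemmas 2 and 3 prove sufficiency in all three theorems.

## VI. Case Study: Bipedal Walking on a Moving Surface

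### A. Ankle torque with reference resets

With vertical ground motion neglected, the center-of-mass error model of [1] is

$$
A_c=\begin{bmatrix}0&1\\-k_p&-k_d\end{bmatrix},\quad B_c=e_2,\quad C=e_1^T,\quad A_d=0,\quad B_d=-I.
$$

Conditions (C1)–(C3) hold, and $\mathcal R=0$. Each of (5), (7) and (8) reduces to $\operatorname{rank}B_d=2$. Both reset inputs used in [1] are therefore needed for robustness in our sense.

For known distinct frequencies $\omega_j>0$, phase jumps $\varphi_j$ and a constant bias, a jitter-robust regulator exists exactly when the numbers $1$ and $e^{\pm i(\omega_jT+\varphi_j)}$ are distinct. Design 2 then uses three copies of each mode. Small model errors and small stance-period variations leave no residual error.

### B. Trunk momentum as a second input

Let $x_1$ be the center-of-mass error. Let $x_2$ and $x_3$ be the errors in angular momentum about the contact point and about the center of mass. For mass $m$ and height $z$, the model of [17] gives

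$$
\dot x_1=(x_2-x_3)/(mz),\qquad\dot x_2=mgx_1+u_{\rm ankle},\qquad y=x_1.
$$

Take $A_d=I$ and one ground frequency $\omega$, with no phase jump and $\omega T\notin\pi\mathbb Z$. Then (C4) holds with $\mu=1$.

First treat $x_3$ as an input, and let foot placement be the only jump input, so that $B_d=-e_1$. Conditions (C1)–(C3) hold, and $\mathcal K_\lambda=\mathcal R=\ker C=\operatorname{span}e_2$. Condition (8) holds, but (7) fails. A clocked jitter-robust regulator exists, and no constant one does.

### C. Trunk momentum driven by hip torque

Now let $\dot x_3=-bx_3+u_{\rm hip}$ with $b>0$, and allow two resets, $B_d=-[e_1\ e_2]$. Conditions (C1)–(C3) still hold, but

$$\mathcal K_\lambda=\mathcal R=\operatorname{span}(e_2+e_3)\ne\ker C.$$

Condition (5) holds, and (7) fails. A robust regulator exists for exactly periodic steps. No regulator of the form (4), of any order, is jitter-robust.

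## VII. Discussion

### A. Effect of the uncertainty model

The conditions remain necessary if $P_d$ is known to vanish, as in [7]. When $A_d'$ and $S_d$ have disjoint spectra, solve $A_d'\Pi-\Pi S_d=P_d$. The coordinate $x+\Pi w$ then removes $P_d$. Such plants are dense, and the steady-state identities (S1) and (S2) of the appendix extend to the other plants by continuity. The necessity proofs use (R2) only through these identities.

Designs 1 and 2 regulate every plant of the same dimensions that they stabilize. A nonzero kernel element in (10) would give a nondecaying closed-loop solution on the periodic schedule, so stability itself implies (10).

### B. Effect of the regulator class

The theorems concern linear regulators and a known exosystem. They do not establish robustness of the adaptive law in [1]. Adaptive or nonlinear regulators may succeed where our conditions fail, and structured uncertainty may permit weaker conditions. We have not estimated the size of $\mathcal N$ or $\delta$, or treated input gating and saturation.

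## VIII. Conclusion

For known exosystems satisfying Assumption 1, the existence of a robust finite-dimensional linear regulator for a hybrid linear plant is decided by finitely many rank tests. With periodic jumps, the decisive condition is (5). With small jitter, it is the solvability of the constant-matrix hybrid regulator equations, except that a clock relaxes it to (8) when $\mathcal R=\ker C$. In every solvable case the regulator is constructed explicitly.

## Appendix

### A. Proof of Lemma 1

(a) If $x\in\mathcal K_s$, then $e^{s\tau}x$ is a solution with zero output. By (G2), the class of $x$ in $\mathcal V/\mathcal R$ vanishes unless $s$ is a zero.

(b) By (a), the vectors $(x,e^{sh}x)$, with $s$ real and regular and $x\in\mathcal K_s$, lie in $\mathcal R\times\mathcal R$. Let a row $(a,b)$ annihilate all of them. The columns of $N(s)=(sI-A_F)^{-1}B_0$ lie in $\mathcal K_s$. Hence

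$$aN(s)+e^{sh}bN(s)=0$$

for all but finitely many real $s$. Since $e^{sh}$ is not rational, $bN\equiv0$ and $aN\equiv0$. Thus $a$ and $b$ annihilate $\mathcal R$. The vectors therefore span $\mathcal R\times\mathcal R$, and finitely many of them suffice.

(c) If $z$ is regular, then $\alpha=0$. Otherwise take $s\in\mathcal S_h$, $x\in\mathcal K_s$ and $u$ with $Z(s)(x,u)=0$. Then

$$0=[\alpha\ \ \gamma]Z(z)(x,u)=(z-s)\alpha x,$$

and $z\ne s$. These vectors $x$ span $\mathcal R$ by (b). ∎

### B. Proof of necessity in Theorem 1

Fix a robust regulator and $v\ne0$ with $Mv=\rho v$. Put $w(\tau)=e^{S_c\tau}v$, which never vanishes. The forced response is bilinear in $D$ and $w(0)$, so (R2) also holds for complex data.

By (R1), $\rho$ is not an eigenvalue of the closed-loop monodromy matrix. For each $\Sigma'\in\mathcal N$ and each $D$, there is therefore exactly one solution with $w(0)=v$ and

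$$(x,\xi)(kT+\tau)=\rho^k(x,\xi)(\tau).$$

We call its restriction to $[0,T]$ the *steady state*, with the pre-jump value at $T$. It is linear in $D$ and continuous in $\Sigma'$ in the supremum norm. Since $|\rho|\ge1$, (R2) gives:

- **(S1)** Every steady state has $y\equiv0$.

**Lemma 4 (A common function space).** *There is a finite-dimensional space $\mathcal F\subset C[0,T]$ that contains the entries of the steady state $x$ for every $\Sigma'\in\mathcal N$ and every $D$.*

*Proof.* By (S1), $\xi$ solves a fixed homogeneous linear equation. The entries of $u_c$ and $w$ thus lie in a fixed finite-dimensional space. Let $\mathcal G$ be the span of its distributional derivatives of orders $0,\dots,n_x$ on $(0,T)$, and put $\mathcal F=\mathcal G\cap C[0,T]$.

Starting from $C'x=-Qw$, identity (2) puts the entries of $C'(A_c')^jx$ in $\mathcal G$ for $j<n_x$. This proves the claim when $(A_c',C')$ is observable. Such pairs are dense and $\mathcal F$ is closed, so continuity proves it in general. ∎

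The exponential polynomials in $\mathcal F$ form a finite-dimensional space, so all their exponents lie in a finite set $\Omega$. Let $\Sigma_\varepsilon$ be $\Sigma$ with $A_c$ replaced by $A_c+\varepsilon I$. For any fixed $s$, we have $s+\varepsilon\notin\Omega$ for all small real $\varepsilon\ne0$.

*Condition (C1).* A row $\ell$ violating (C1) makes $|\ell x(t_k^+)|$ nondecreasing when $w=0$, whatever the inputs. This contradicts (R1).

*Condition (C2).* Suppose $A_cx_0=\nu x_0$ and $Cx_0=0$ with $x_0\ne0$. For $\Sigma_\varepsilon$, take $P_c=0$, $Q=0$, $\xi=0$ and $x(\tau)=e^{(\nu+\varepsilon)\tau}x_0$. Choose $P_d$ with $P_dw(T)=\rho x(0)-A_dx(T)$. By uniqueness, this is the steady state. Hence $\nu+\varepsilon\in\Omega$ for all small $\varepsilon$, a contradiction.

*Condition (C3).* Let $qS_c=\lambda q$ with $q\ne0$. The eigenvectors of $M$ span the space, so we can choose $v$ with $qv=1$. Suppose $[\alpha\ \ \gamma]Z(\lambda)=0$ with $(\alpha,\gamma)\ne0$. Take $P_c=aq$, $Q=bq$ and $P_d=0$, where $\alpha a-\gamma b=1$.

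For the steady state of $\Sigma_\varepsilon$, the function $f=\alpha x$ satisfies $\dot f=(\lambda+\varepsilon)f+e^{\lambda\tau}$. Thus

$$f=-\varepsilon^{-1}e^{\lambda\tau}+c\,e^{(\lambda+\varepsilon)\tau}.$$

Since $f\in\mathcal F$, we have $c=0$ for small $\varepsilon\ne0$. Then $f$ is unbounded as $\varepsilon\to0$, which contradicts continuity.

*Condition (5).* Take any eigenvector $v$, with $P_c=0$ and $Q=0$. By (G1) and (G2), the steady state of $\Sigma_\varepsilon$ stays in $\mathcal V$. Its coordinates in $\mathcal V/\mathcal R$ are exponential polynomials whose exponents are zeros of $\Sigma$ shifted by $\varepsilon$. They belong to $\mathcal F$, so they vanish for small $\varepsilon\ne0$. Letting $\varepsilon\to0$ gives, for the nominal steady state,

$$
x(\tau)\in\mathcal R\quad\text{on }[0,T]\qquad\text{whenever }P_c=0,\ Q=0. \tag{11}
$$

The jump equation is

$$
P_dw(T)=\rho x(0)-A_dx(T)-B_du_d. \tag{12}
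$$

Its left side is arbitrary, which proves (5). ∎

### C. Proof of necessity in Theorems 2 and 3

A jitter-robust regulator is robust, so Appendix B applies. Start on a steady state, take $N$ steps of length $T$, and then take one of length $\tau\in[T-\delta,T]$. The output just after that jump is $\rho^N$ times a vector independent of $N$. Uniformity in (R2) gives:

- **(S2)** If a steady state is interrupted by a jump at any $\tau\in[T-\delta,T]$, the post-jump output is zero.

**Lemma 5 (Early jumps).** *Every eigenvector $v$ of $M$ satisfies $S_cv=\lambda v$ for some $\lambda$. For every $D$, the nominal steady state has the form $x(\tau)=e^{\lambda\tau}\pi$ on $[T-\delta,T]$.*

*Proof.* Take a small real matrix $\Delta_x$ and a complex matrix $\Delta_w$ with

$$\Delta_xx(T)+\Delta_ww(T)=0.$$

Replacing $(A_d,P_d)$ by $(A_d+\Delta_x,P_d+\Delta_w)$ does not change the steady state $(x,\xi)$. At an early jump the regulator therefore applies the same $u_d$ to both plants. Subtracting the two instances of (S2) gives

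$$
C\big(\Delta_xx(\tau)+\Delta_ww(\tau)\big)=0,\qquad\tau\in[T-\delta,T]. \tag{13}
$$

By (C2), $C\ne0$. With $\Delta_x=0$, (13) shows that every row annihilating $w(T)$ also annihilates $w(\tau)$. Hence $w(\tau)$ is a multiple of $w(T)$. Differentiating gives $S_cw(T)=\lambda w(T)$, so $S_cv=\lambda v$.

For any $\Delta_x$ a suitable $\Delta_w$ exists, because $w(T)\ne0$. Equation (13) becomes

$$C\Delta_x\big(x(\tau)-e^{\lambda(\tau-T)}x(T)\big)=0.$$

Choosing $\Delta_x=\varepsilon e_ie_j^T$, with $Ce_i\ne0$ and $j$ arbitrary, proves the claim. ∎

Every nonzero vector in an eigenspace of $M$ is thus an eigenvector of $S_c$, which gives (C4).

Now let $P_c=0$ and $Q=0$. The flow and output equations on $[T-\delta,T]$ give $\pi\in\mathcal K_\lambda$. Equation (12) becomes

$$
P_dv=\mu x(0)-A_d\pi-e^{-\lambda T}B_du_d. \tag{14}
$$

Together with (11), this proves (8), and hence necessity in Theorem 3(b).

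If $x$ is an exponential polynomial on $[0,T]$, Lemma 5 gives $x(0)=\pi$, and (14) proves (7). This applies to every constant regulator, because its closed-loop flow is time-invariant. Necessity in Theorem 2 follows. The next lemma gives the same conclusion for Theorem 3(a).

**Lemma 6 (Clocked steady states).** *Suppose $\mathcal R\ne\ker C$. For a robust clocked regulator with $P_c=0$ and $Q=0$, the nominal steady state $x$ is an exponential polynomial.*

*Proof.* We first construct real pairs $(A_\varepsilon,C_\varepsilon)\to(A_c,C)$ that agree with $(A_c,C)$ on $\mathcal R$ and satisfy

$$
\alpha(z_\varepsilon I-A_\varepsilon)+\gamma_\varepsilon C_\varepsilon=0,\qquad\alpha B_c=0, \tag{15}
$$

where $\alpha\ne0$ and the numbers $z_\varepsilon$ are distinct. Note that $C$ has full row rank by (C3).

Suppose first that there is a zero $z$. Take a nonzero row with $[\alpha\ \ \gamma]Z(z)=0$, so that $\alpha\ne0$. Let $J$ be a real projection with kernel $\mathcal R$. Lemma 1(c) gives $\alpha J=\alpha$. Set

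$$A_\varepsilon=A_c+\varepsilon J,\quad C_\varepsilon=C,\quad z_\varepsilon=z+\varepsilon,\quad\gamma_\varepsilon=\gamma.$$

If there is no zero, then $\mathcal V=\mathcal R\ne\ker C$. The matrix $CB_c$ is not onto, since otherwise feedback would make $\ker C$ invariant. Choose real $\gamma$ and $g$ with $\gamma CB_c=0$ and $\gamma g=1$. Put $\alpha=\gamma C$ and

$$A_\varepsilon=A_c,\quad C_\varepsilon=C+\varepsilon g\alpha A_c,\quad z_\varepsilon=-1/\varepsilon,\quad\gamma_\varepsilon=\gamma/\varepsilon.$$

Here $\alpha A_c\mathcal R\subset\alpha(\mathcal R+\operatorname{im}B_c)=0$. In both cases substitution verifies (15).

By (11), these perturbed plants all have the nominal steady state. Fix a small $\varepsilon\ne0$, any index $i$, and an index $j$ with $\alpha_j\ne0$. Let $x^\kappa$ be the steady state after adding $\kappa e_je_i^T$ to $A_\varepsilon$. From (15) and $C_\varepsilon x^\kappa=0$,

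$$(\partial-z_\varepsilon)\alpha x^\kappa=\kappa\alpha_jx_i^\kappa.$$

For small $\kappa\ne0$, $x_i^\kappa$ therefore belongs to the finite-dimensional space of distributions $(\partial-z_\varepsilon)\mathcal F$. Letting $\kappa\to0$ gives

$$x_i=(\partial-z_\varepsilon)f_\varepsilon\quad\text{for some }f_\varepsilon\in\mathcal F.$$

Take $\dim\mathcal F+1$ values of $\varepsilon$. There is a nontrivial relation $\sum c_\varepsilon f_\varepsilon=0$. Applying $\prod_\varepsilon(\partial-z_\varepsilon)$ to it gives $p(\partial)x_i=0$, where

$$p(s)=\sum_\varepsilon c_\varepsilon\prod_{\varepsilon'\ne\varepsilon}(s-z_{\varepsilon'}).$$

This polynomial is nonzero, since $p(z_\varepsilon)\ne0$ whenever $c_\varepsilon\ne0$. Hence $x_i$ is an exponential polynomial. ∎

### D. Proof of Lemma 2

Add inputs $\nu_c,\nu_d,\nu_\eta$ to the equations for $u_c,u_d,\eta^+$ in (9). Let $\chi=(x,\eta)$ have nominal flow matrix $\mathcal A(\tau)$, transition matrix $\Phi$ and output matrix $\mathcal C=[C\ \ 0]$. Introduce a hold and a sampler:

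$$
\dot\zeta=-A_c^T\zeta,\quad\nu_c=B_c^T\zeta,\quad\zeta(t_k^+)=a_k;\qquad
\dot r=-\mathcal A(\tau)^Tr+\mathcal C^Ty,\quad r^+=0.
$$

By the Gramian formula, the contribution of $a_k$ to $x(t_{k+1}^-)$ ranges over the reachable subspace of $(A_c,B_c)$. On the periodic schedule,

$$r_k:=r(t_{k+1}^-)=\int_0^T\Phi(\tau,T)^T\mathcal C^Ty(t_k+\tau)\,d\tau.$$

When $w=0$ and $a_k=0$, this is an observability Gramian applied to $\chi(t_{k+1}^-)$. It then vanishes only if $y$ vanishes throughout the period.

With $w=0$, $\chi_k=\chi(t_k^+)$ and $U_k=(a_k,\nu_d,\nu_\eta)$, we obtain a discrete system

$$\chi_{k+1}=\mathbf A\chi_k+\mathbf BU_k,\qquad r_k=\mathbf C\chi_k+\mathbf DU_k.$$

It is detectable by (I2) and the Hautus test. A left eigenvector of $\mathbf A$ that annihilates $\mathbf B$ has zero $\eta$-part, because $\nu_\eta$ is free. If its eigenvalue had modulus at least one, its $x$-part would violate (C1). The system is therefore stabilizable.

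Choose a stabilizing observer-based controller

$$U_k=\mathbf K\hat\chi_k,\qquad
\hat\chi_{k+1}=\mathbf A\hat\chi_k+\mathbf BU_k+\mathbf L(r_k-\mathbf C\hat\chi_k-\mathbf DU_k).$$

Hold $\hat\chi$ constant during flows and update it at jumps. This gives a regulator (4) with state $(\eta,\zeta,r,\hat\chi)$, which is constant if $H_c$ is. After the first jump the loop obeys the stabilized discrete equations. Its monodromy matrix is thus a strict contraction in some norm.

The one-step matrix is continuous in the plant and the step length. It remains a uniform contraction for nearby plants and step lengths, which proves (R1) uniformly over $\delta$-schedules for small $\delta$.

Finally, the solution in (I1), extended by $\zeta=0$, $r=0$ and $\hat\chi=0$, solves the closed loop with $y\equiv0$. Any other solution with the same $w$ differs from it by an unforced solution. Hence $y\to0$ exponentially, uniformly over the $\delta$-schedules on which the initial state in (I1) gives $y\equiv0$. ∎

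### E. Proof of Lemma 3

In each design, injectivity on $\mathcal X\times\{0\}$ is (O) with $\mathcal E=\{0\}$. By superposition, it suffices to check (I1) for $w(0)=v$ with $Mv=\rho v$.

*Design 1.* The eigenvalues of $\partial$ on $\mathcal E$ are regular, by (C3) and the choice of $\mathcal S_T$. In a basis that triangularizes $\partial$, the map $Z(\partial)$ is block triangular with surjective diagonal blocks $Z(s)$. It is therefore onto. On its kernel, $(x(0),x(T))$ can be any element of $\mathcal R\times\mathcal R$. Condition (5) now makes $L_\Sigma$ onto.

For (I1), use (10) to solve

$$L_{\Sigma'}(x;\theta_\rho)=\big((P_cw(\cdot),-Qw(\cdot)),\ P_dw(T)\big),\qquad w(\tau)=e^{S_c\tau}v.$$

Start with $f=\theta_{\rho,c}$ and the other blocks zero. The plant state in period $k$ is then $\rho^kx(\tau)$, and $y\equiv0$.

For (I2), consider a zero-output solution with multiplier $\rho'$, where $|\rho'|\ge1$. All blocks with $\rho\ne\rho'$ vanish. If $\rho'\notin\sigma(M)$, then $f=0$, and $x=0$ by (C2). Otherwise $f=\theta_{\rho',c}$ initially, and (O) gives $x\in\mathcal E^{n_x}$. Thus $L_\Sigma(x;\theta_{\rho'})=0$, and the solution vanishes by (10).

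*Design 2.* Conditions (C3) and (7) make $L_\Sigma$ onto. On any schedule, $w=\beta v$, where the scalar $\beta$ satisfies $\dot\beta=\lambda\beta$, $\beta^+=\mu\beta$ and $\beta(0)=1$. Solve

$$L_{\Sigma'}(\pi;\theta)=\big((P_cv,-Qv),\ P_dv\big),\qquad\theta\in\Theta_\rho.$$

Then $x=\beta\pi$ and $\eta=\beta\theta$ give $y\equiv0$ on every schedule.

In (I2), at most one block is nonzero, since the blocks have distinct multipliers. If all vanish, then $x=0$ by (C2). Otherwise $\eta=e^{\lambda\tau}\theta$, and (O) gives $x=e^{\lambda\tau}\pi$. Dividing the jump equation by $e^{\lambda T}$ shows that $L_\Sigma(\pi;\theta)=0$, which contradicts (10).

*Design 3.* The first two components of $L_\Sigma$ are jointly onto, as in Design 1. On their common kernel we can choose $\pi\in\mathcal K_\lambda$, $\psi_d$ and $(x(0),x(h))\in\mathcal R\times\mathcal R$ independently. By (8), the fourth component is arbitrary. The choice of $x(h)$ then makes the third arbitrary, since $\mathcal R=\ker C$. So $L_\Sigma$ is onto.

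For (I1), solve

$$L_{\Sigma'}(x,\pi;\theta)=\big(e^{\lambda\tau}(P_cv,-Qv),\ (P_cv,-Qv),\ 0,\ P_dv\big),\qquad\theta\in\Theta_\rho.$$

The mismatch $x(h)-e^{\lambda h}\pi$ lies in $\ker C'\cap\ker J_0$, which is zero for $C'$ near $C$.

Take $\eta=\beta\theta$. Let the plant state be $\beta(t_k^+)x(\tau)$ for $\tau\le h$ and $\beta(t)\pi$ for $\tau\ge h$. This function is continuous at $h$, solves the flow equation and has zero output. By the fourth component, a jump at any $\tau>h$ sends it to $\mu\beta x(0)=\beta^+x(0)$. It is thus a solution on every $T/4$-schedule.

In (I2), at most one block is nonzero, and again $x=0$ if all vanish. Otherwise (O) shows that the plant state lies in $\mathcal E^{n_x}$ on $[0,h]$ and has the form $e^{\lambda\tau}\pi$ on $[h,T]$. Continuity at $h$ and the jump equation give $L_\Sigma(x,\pi;\theta)=0$, which contradicts (10). ∎

### F. Proofs of the corollaries

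*Corollary 1.* For almost every $(A_c,B_c,C)$, the flow is controllable and observable, (C3) holds, $B_c$ is injective and $CB_c$ is onto. Then (C1) holds for every jump map, $\mathcal V=\ker C$, and $\dim\mathcal K_\lambda=n_c-n_y$.

If $n_c=n_y$, then $B_0=0$ and $\mathcal R=0$. Each of (5), (7) and (8) then says that $B_d$ is onto.

If $n_c>n_y$, then $B_0\ne0$. Choose $B_1$ with columns in $\operatorname{im}B_c$ and $CB_1=I$. We may take $A_F=(I-B_1C)A_c$. Its restriction to $\ker C$ depends linearly on $A_c$ and ranges over all endomorphisms of $\ker C$. Hence $\mathcal R=\ker C$ for almost every $A_c$.

For almost every $(A_d,B_d)$, each sum in (5), (8) and (7) has the largest dimension that its summands allow. This also holds for complex $\mathcal K_\lambda$, because a nonzero complex polynomial is nonzero at almost every real point. The three conditions become

$$
2(n_x-n_y)+n_d\ge n_x,\quad
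(n_x-n_y)+(n_c-n_y)+n_d\ge n_x,\quad
(n_c-n_y)+n_d\ge n_x,
$$

which are the entries of the table. ∎

*Corollary 2.* Use the notation of Appendix B. The entries of $w(\tau)$ span a nonzero finite-dimensional space invariant under $\partial$. Hence $qw(\tau)=e^{\lambda\tau}$ for some row $q$ and some $\lambda$.

Take $P_c=aq$, $Q=bq$ and $P_d=cq$. By (S1), the linear map $(a,b,c)\mapsto\xi(0)$ sends $\mathbb C^{2n_x+n_y}$ into the $\rho$-eigenspace of the regulator's monodromy matrix.

If $\xi(0)=0$, the inputs vanish, and (2) and (C2) give $x=e^{\lambda\tau}\pi$. The plant equations then give

$$a=(\lambda I-A_c)\pi,\qquad b=-C\pi,\qquad c=(\rho e^{-\lambda T}I-A_d)\pi.$$

The kernel thus has dimension at most $n_x$, so the image has dimension at least $n_x+n_y$. In Design 2, (10) gives $\dim\Theta_\rho=n_x+n_y$. ∎
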